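# On the Curse of Memory in Off-policy Evaluation: A Square-root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief coverage and outcome coverage allow off-policy evaluation (OPE) in POMDPs with polynomially many trajectories when the behavior policy is memoryless. We determine what they yield when both policies have arbitrary memory and the behavior policy reveals the latent state after every history. The minimax sample complexity is $\exp(\Theta(\sqrt H))$, where $H$ is the horizon. More precisely, if $C_{\mathcal A}$ measures action coverage and $C$ bounds the other two coefficients, the exponent is $\Theta(\sqrt{H\log C_{\mathcal A}\log C})$ over a wide range of parameters. A maximum-likelihood estimator attains this rate for all target policies simultaneously, without knowing the behavior policy. The $\exp(\Omega(\sqrt H))$ lower bound needs only two latent states, and holds even though every policy reveals the state. A second construction matches the full exponent by pooling data from two memoryless policies.

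## 1 Introduction and Related Works

In off-policy evaluation, trajectories logged by a behavior policy $\pi_b$ (the *logger*) are used to estimate the return of a target policy $\pi_e$. Importance sampling [Precup et al., 2000] does this in any environment, at a cost exponential in the horizon $H$. In MDPs, coverage of the state space removes this cost. The aim in POMDPs is to remove it through coverage of a state that is never observed.

Building on the future-dependent value functions of Uehara et al. [2023], Zhang and Jiang [2024] achieved this for memoryless policies under two conditions. *Belief coverage* asks that logged histories span the latent space. *Outcome coverage* asks that logged futures carry information about it. For policies with memory, they add the memory to the state. The outcome condition is then imposed conditionally on the memory, which can be harmless. Belief coverage, however, must extend to the memory itself, and its coefficient can become exponential. They called this the *curse of memory* and left it open.

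Zhang and Jiang [2025] handled memory in the target, provided that the logger is memoryless or that a single observation reveals the state. For loggers with memory, Jajoo [2026] and Luo et al. [2026] proved exponential lower bounds when the outcome matrix is *averaged* over histories. In their examples the logger erases the state, and the future appears informative because the logger's memory is correlated with the erased value. These examples violate the conditional version of the assumption, which Jajoo explicitly sets aside. Existing positive results need further structure, such as forgetting [Zhu and Lu, 2026] or value decoders shared by all candidate models [Luo et al., 2026]. This leaves the basic question:

> *If the logger covers the latent state, and reveals it after every history, how many trajectories does OPE need?*

To our knowledge, nothing between polynomial and exponential had been excluded. Our contributions are as follows.

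1. **A sub-exponential guarantee (Section 3).** For arbitrary history-dependent policies, $\exp(O(\sqrt H))$ trajectories suffice. No coverage of either policy's memory is required.
2. **Matching lower bounds (Section 4).** $\exp(\Omega(\sqrt H))$ trajectories are necessary with two latent states and constant coefficients. A mixture of two memoryless loggers also forces the optimal dependence of the exponent on action and belief coverage.
3. **The boundaries of this regime (Section 5).** The cost is polynomial if all histories share their revealing futures. It is exponential if only the target's beliefs are covered.

With constant coefficients, the resulting picture is:

| Belief coverage | Futures that reveal the state | Sample complexity | Reference |
|---|---|---|---|
| uniform | shared by all histories | $\mathrm{poly}(H)$ | Zhang and Jiang [2024, 2025]; Proposition 6 |
| uniform | after each history | $\exp(\Theta(\sqrt H))$ | **Theorems 2–4** |
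| uniform | averaged over histories | $\exp(\Theta(H))$ | Jajoo [2026]; Luo et al. [2026] |
| target-specific | after each history | $\exp(\Theta(H))$ | Proposition 7 |

**Related techniques.** Our upper bound uses the effective history weights of Zhang and Jiang [2024]. It balances importance sampling within blocks against error amplification between blocks. Li [2026] uses the same balance for a different problem, policy learning with resets. Error amplification is a known source of hardness in offline RL [Wang et al., 2021]. The logger in our first lower bound is a weighted form of the biased coin of Efron [1971], and it corrects its errors as redundant number expansions do [Daubechies et al., 2006].

## 2 Preliminaries

**POMDP Setup.** A POMDP has horizon $H$, finite latent spaces $\mathcal S_h$, finite observation spaces of arbitrary size, and a finite action space. At step $h$, the state $s_h$ emits $o_h$, the agent chooses $a_h$, and $s_{h+1}$ is drawn given $(s_h,a_h)$. The reward $R(o_h,a_h)\in[0,1]$ is a known function. We append a single terminal state at step $H+1$. We write $P^\pi_M$ for the law of the observable trajectory and $J_M(\pi)$ for the expected return. Logarithms are natural.

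**History-future Split.** Let $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ and $f_h=(o_h,a_h,\dots,o_H,a_H)$. A policy is any collection of distributions $\pi(a_h\mid\tau_h,o_h)$. The products of its action probabilities along the history and the future are $\pi(\tau_h)$ and $\pi(f_h\mid\tau_h)$. We call $\nu=\pi(\cdot\mid\tau_h)$ a *continuation*.

Define two vectors in $\mathbb R^{\mathcal S_h}$, with the actions forced in both cases:

- $\boldsymbol\alpha(\tau_h)_s$ is the probability of seeing the observations in $\tau_h$ and reaching $s_h=s$.
- $\mathbf q(f_h)_s$ is the probability of seeing the observations in $f_h$, starting from $s_h=s$.

Then
$$
P^\pi(\tau_h,f_h)=\pi(\tau_h)\,\pi(f_h\mid\tau_h)\,\langle\boldsymbol\alpha(\tau_h),\mathbf q(f_h)\rangle,
$$
and every policy $\pi$ and continuation $\nu$ satisfy
$$
\sum_{\tau_h}\pi(\tau_h)\|\boldsymbol\alpha(\tau_h)\|_1=1,\qquad \sum_{f_h}\nu(f_h)\mathbf q(f_h)=\mathbf 1. \tag{1}
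$$

**Belief and Outcome Matrices.** The belief is $\mathbf b(\tau_h)=\boldsymbol\alpha(\tau_h)/\|\boldsymbol\alpha(\tau_h)\|_1$, taken to be any fixed distribution if $\boldsymbol\alpha(\tau_h)=0$. Let
$$
\Sigma_{\mathcal H,h}=\mathbb E_{\pi_b}[\mathbf b(\tau_h)\mathbf b(\tau_h)^\top],\qquad U_{\tau_h}(f_h,s)=\pi_b(f_h\mid\tau_h)\,\mathbf q(f_h)_s .
$$
Column $s$ of $U_{\tau_h}$ is the law of the logged future when the history is $\tau_h$ and the state is $s$.

**Assumption 1 (Action coverage).** $\pi_b(a_h\mid\tau_h,o_h)\ge 1/C_{\mathcal A}$ everywhere, where $C_{\mathcal A}\ge2$.

**Assumption 2 (Belief coverage).** $\lambda_{\min}(\Sigma_{\mathcal H,h})\ge1/C_{\mathcal H}$ for all $h\in[H]$.

**Assumption 3 (Outcome revealing after each history).** $\|\mathbf x\|_1\le C_{\mathcal F}\|U_{\tau_h}\mathbf x\|_1$ for all $h\in[H]$, all $\tau_h$, and all $\mathbf x\in\mathbb R^{\mathcal S_h}$.

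Necessarily $C_{\mathcal H},C_{\mathcal F}\ge1$. The first two conditions are the uniform coverage conditions of Zhang and Jiang [2025]. Their condition on an outcome matrix $U$, with zero rows omitted, is
$$
\|\Sigma_{\mathcal F}^{-1}\|_{1\to1}\le C_{\mathcal F},\qquad\text{where }\ \Sigma_{\mathcal F}=U^\top Z^{-1}U,\quad Z=\mathrm{diag}(U\mathbf 1). \tag{2}
$$
Imposing (2) on every $U_{\tau_h}$ implies Assumption 3, because $\mathbf x=\Sigma_{\mathcal F}^{-1}(U^\top Z^{-1})U\mathbf x$ and $U^\top Z^{-1}$ is column-stochastic. Our upper bound uses only Assumption 3, while our hard instances satisfy (2).

**Off-policy Evaluation.** The learner receives $n$ independent trajectories from $P^{\pi_b}_{M^\star}$ and a finite class $\mathcal M$ containing $M^\star$. Different models in $\mathcal M$ may have different latent spaces.

## 3 A Sub-exponential Guarantee for Arbitrary Policies

We first bound how far two models can disagree under any policy, given their disagreement under the logger. Importance sampling bounds the ratio by $C_{\mathcal A}^H$.

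**Theorem 1.** *Let Assumption 1 hold. Suppose that $M$ satisfies Assumption 2 and $M'$ satisfies Assumption 3, and let $K=C_{\mathcal H}(1+C_{\mathcal F})$. Then*
$$
\max_\pi\|P^\pi_M-P^\pi_{M'}\|_1\le 2C_{\mathcal A}\exp\!\Big(2\sqrt{H\log C_{\mathcal A}\log K}\Big)\,\|P^{\pi_b}_M-P^{\pi_b}_{M'}\|_1 .
$$

The proof is in Appendix A.1. To see the idea, let $\Delta$ be the disagreement under $\pi_b$. Let $e_h$ be the largest disagreement under a policy that follows $\pi_b$ before step $h$. We show that
$$
e_{h-k}\le C_{\mathcal F}C_{\mathcal A}^k\,\Delta+K e_h .
$$
The importance weight $C_{\mathcal A}^k$ multiplies $\Delta$ but not $e_h$. It therefore does not compound across blocks, and the total loss is about $C_{\mathcal A}^kK^{H/k}$.

**Algorithm.** Theorem 1 needs only one condition from each model. We take revealing from $M^\star$ and enforce belief coverage on the estimate, where it can be checked from data.

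1. Keep the models $M\in\mathcal M$ for which $\frac1n\sum_{i}\mathbf b_M(\tau_h^{(i)})\mathbf b_M(\tau_h^{(i)})^\top\succeq I/(2C_{\mathcal H})$ for all $h\in[H]$.
2. Among them, choose $\widehat M$ to maximize the likelihood $\prod_i\|\boldsymbol\alpha_M(\tau_{H+1}^{(i)})\|_1$.

Zhang and Jiang [2025] also filter before maximizing likelihood, but they filter by the revealing condition. The version above does not use $\pi_b$, $C_{\mathcal A}$ or $C_{\mathcal F}$.

**Theorem 2.** *Let $M^\star$ satisfy Assumptions 1–3, let $\iota=\log(2H|\mathcal M|/\delta)$, and suppose $n\ge512\,C_{\mathcal H}^2\iota$. With probability at least $1-\delta$, simultaneously for all history-dependent policies $\pi$,*
$$
|J_{\widehat M}(\pi)-J_{M^\star}(\pi)|\le HC_{\mathcal A}\exp\!\Big(2\sqrt{H\log C_{\mathcal A}\log(8C_{\mathcal H}C_{\mathcal F})}\Big)\sqrt{\frac{8\iota}{n}} .
$$

See Appendix A.2. Since the bound is uniform in $\pi$, an optimal policy of $\widehat M$ is suboptimal in $M^\star$ by at most twice this amount.

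## 4 Matching Lower Bounds

Our hard instances consist of two models. The learner knows both models and both policies, and has unlimited computation. We call a model *universally revealing* if the outcome matrix of every continuation, at every step, satisfies (2) with $C_{\mathcal F}=4$. No policy can erase the state of such a model.

### 4.1 Two Latent States

**Theorem 3.** *Let $C_{\mathcal A}\ge16$, $H\ge4\log C_{\mathcal A}$, $0<\epsilon\le1/24$ and $0<\delta<1/4$. There are two universally revealing models with two actions and at most two latent states per step, a logger satisfying Assumptions 1–2 in both with $C_{\mathcal H}=8$, and a target that always plays the same action, with the following property. Any estimator that is $\epsilon$-accurate with probability $1-\delta$ in both models needs*
$$
n\ge\frac{\log(1/(4\delta))}{1300\,\epsilon^2}\exp\!\Big(\tfrac1{32}\sqrt{H\log C_{\mathcal A}}\Big).
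$$
*The same bound holds for finding an $\epsilon$-optimal policy.*

The proof is in Appendix B.2. The state is a hidden sign that is shown at the last step. The actions shift its mean in proportion to $\sum_h\omega_ha_h$, in opposite directions in the two models. The logger steers this sum toward zero.

Action coverage forces the logger to make mistakes. However, the weights $\omega_h$ halve only once every $k$ steps, so later actions can correct earlier mistakes. Correction fails with probability $e^{-\Omega(k)}$ per block. When it succeeds, the final sum is $O(2^{-H/k})$. Taking $k\approx\sqrt H$ gives the bound.

By duality, Assumption 3 gives each of these models bounded value decoders that are valid after every history. So the requirement of Luo et al. [2026] that decoders be shared across models cannot be dropped.

### 4.2 Two Pooled Memoryless Loggers

The previous logger balances its actions deliberately. Memory also arises when datasets are merged, because the identity of the logger persists through each episode. In MDPs, coverage by the pooled data is enough. In POMDPs, this one bit of memory already produces the worst case.

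**Theorem 4.** *Let $H\ge64$, $C_{\mathcal A}\ge16$, $C\ge H^8$ and $1/H\le\log C/\log C_{\mathcal A}\le H$. There are two universally revealing models with two actions, two memoryless policies $\pi_+,\pi_-$, and a deterministic memoryless target, such that:*

1. *The equal mixture of $\pi_+$ and $\pi_-$ satisfies Assumptions 1–2 in both models, with $C_{\mathcal H}=C$.*
2. *Any estimator that is $1/200$-accurate with probability $9/10$ in both models needs*
$$
n\ge\tfrac14\exp\!\Big(\tfrac1{64}\sqrt{H\log C_{\mathcal A}\log C}\Big),
$$
*even if it is told which policy generated each trajectory.*

See Appendix B.3. The two models initially disagree on trajectories of $\pi_+$. The environment recognizes this logger by a majority vote over $k$ actions and cancels the discrepancy. Belief coverage requires some trajectories of $\pi_-$ to receive the same correction, which gives them a new discrepancy. We arrange for the new one to be smaller by a factor $C^{\Omega(1)}$. The two loggers then exchange roles, and the process repeats $\Omega(H/k)$ times.

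### 4.3 The Minimax Rate

Consider all problems with $|\mathcal M|\ge2$ in which every model satisfies Assumptions 1–3 with $C_{\mathcal H},C_{\mathcal F}\le C$. Let $n^\star$ be the least integer such that $n^\star\lceil\log|\mathcal M|\rceil$ trajectories always suffice for accuracy $1/200$ with probability $9/10$.

**Corollary 5.** *Suppose either that $C\ge8$ is a fixed constant and $16\le C_{\mathcal A}\le e^{H/4}$, or that the parameters are as in Theorem 4. Then, as $H\to\infty$,*
$$
\log n^\star=\Theta\Big(\sqrt{H\log C_{\mathcal A}\log C}\Big).
$$

*Proof.* Theorems 3 and 4 give the lower bound. Theorem 2 gives the upper bound, since $\log(8C^2)\le3\log C$, and each of $\log H$, $\log C_{\mathcal A}$ and $\log C$ is at most a constant times the displayed square root. ∎

For $8\le C<H^8$ and $16\le C_{\mathcal A}\le e^{H/4}$, Theorems 2 and 3 determine the exponent up to a factor $O(\sqrt{\log H})$.

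## 5 Boundaries of the Square-root Regime

**Shared futures give polynomial rates.** Assumption 3 lets different histories reveal the state through different futures. Suppose that they use the same ones. For each $h$, fix an end time $t\in[h,H]$ and consider truncated futures $g=(o_h,a_h,\dots,o_t)$. Put $\underline\nu_h(g)=\min_{\tau_h}\pi_b(g\mid\tau_h)$, and require
$$
\|\mathbf x\|_1\le C_\cap\sum_g\underline\nu_h(g)\,|\langle\mathbf x,\mathbf q(g)\rangle|\qquad\text{for all }h\in[H],\ \mathbf x\in\mathbb R^{\mathcal S_h}. \tag{3}
$$

**Proposition 6.** *If $M'$ satisfies (3), the factor multiplying $\|P^{\pi_b}_M-P^{\pi_b}_{M'}\|_1$ in Theorem 1 can be replaced by $2HC_{\mathcal A}C_{\mathcal H}C_\cap$.*

The proof (Appendix C.1) adapts the observable-operator telescoping of Liu et al. [2022] and Zhang and Jiang [2025]. Under (3), the estimator of Section 3 thus has polynomial sample complexity. The condition includes single-step revealing ($t=h$) and multi-step revealing under a memoryless logger ($t=H$).

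It also suggests a remedy at collection time, in the spirit of the segmented policies of Kwon et al. [2024]. At each step, with probability $1/(2H)$, hand control permanently to one fixed memoryless policy that satisfies Assumptions 1 and 3. This at most doubles $C_{\mathcal H}$ and gives $C_\cap\le2HC_{\mathcal F}$.

**Target-specific coverage gives exponential rates.** For memoryless policies, Zhang and Jiang [2024] only need to bound $\|\mathbb E_{\pi_e}[\mathbf b(\tau_h)]\|^2_{\Sigma_{\mathcal H,h}^{-1}}$. Assumption 2 cannot be weakened in this way.

**Proposition 7.** *Let $C_{\mathcal A}\ge16$, $H\ge6$ and $k=\lfloor H/2\rfloor-1$. There are two universally revealing models, a memoryless target, and an equal mixture of two memoryless loggers satisfying Assumption 1, such that in both models*
$$
\mathbb E_{\pi_e}[\mathbf b(\tau_h)\mathbf b(\tau_h)^\top]\preceq57\,\Sigma_{\mathcal H,h}\qquad\text{for all }h,
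$$
*and yet accuracy $1/200$ with probability $9/10$ requires $n\ge C_{\mathcal A}^{k/4}/4$.*

By Jensen's inequality, the target-specific coefficient is at most $57$ in this instance. The proof is in Appendix C.2.

## 6 Conclusion and Future Work

When the logger covers the latent state and reveals it after every history, the curse of memory costs $\exp(\Theta(\sqrt H))$. We have not matched the constants in the exponent, nor shown that its dependence on $C_{\mathcal F}$ alone is necessary. Our estimator searches over the model class, so its computational cost is also left open.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Unprimed quantities refer to $M$ and primed ones to $M'$. Let $\Delta=\|P_M^{\pi_b}-P_{M'}^{\pi_b}\|_1$. On pairs $\mathbf z=(\mathbf x,\mathbf x')\in\mathbb R^{\mathcal S_h}\times\mathbb R^{\mathcal S_h'}$, define the seminorms
$$
N_\nu(\mathbf z)=\sum_{f_h}\nu(f_h)\,\big|\langle\mathbf x,\mathbf q(f_h)\rangle-\langle\mathbf x',\mathbf q'(f_h)\rangle\big|,\qquad N(\mathbf z)=\max_\nu N_\nu(\mathbf z),
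$$
where $\nu$ ranges over continuations. Write $N_\tau$ when $\nu=\pi_b(\cdot\mid\tau)$. Let
$$
\mathbf z(\tau)=(\boldsymbol\alpha(\tau),\boldsymbol\alpha'(\tau)),\qquad e_h=\sum_{\tau_h}\pi_b(\tau_h)N(\mathbf z(\tau_h)).
$$
A policy can choose its continuation separately after each history. So $e_h$ is the maximum of $\|P^\pi_M-P^\pi_{M'}\|_1$ over policies that agree with $\pi_b$ before step $h$, and our goal is to bound $e_1$. For every $h$ we also have
$$
\sum_{\tau_h}\pi_b(\tau_h)N_{\tau_h}(\mathbf z(\tau_h))=\Delta. \tag{4}
$$

**A map between the latent spaces.** For $\mathbf x\in\mathbb R^{\mathcal S_h}$, let $w_{\mathbf x}(\tau_h)=\mathbf b(\tau_h)^\top\Sigma_{\mathcal H,h}^{-1}\mathbf x$. Since $\|\mathbf b\|_2\le1$, Assumption 2 gives $|w_{\mathbf x}|\le C_{\mathcal H}\|\mathbf x\|_1$. Moreover,
$$
\sum_{\tau_h}\pi_b(\tau_h)w_{\mathbf x}(\tau_h)\boldsymbol\alpha(\tau_h)=\mathbb E_{\pi_b}[\mathbf b\mathbf b^\top]\Sigma_{\mathcal H,h}^{-1}\mathbf x=\mathbf x.
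$$
Apply the same weights in $M'$ to define $G_h\mathbf x=\sum_{\tau_h}\pi_b(\tau_h)w_{\mathbf x}(\tau_h)\boldsymbol\alpha'(\tau_h)$. Then
$$
(\mathbf x,G_h\mathbf x)=\sum_{\tau_h}\pi_b(\tau_h)\,w_{\mathbf x}(\tau_h)\,\mathbf z(\tau_h). \tag{5}
$$

**Lemma 8.** *For all $h\le H$, all $\tau_h$ and all $\mathbf z=(\mathbf x,\mathbf x')$,*
$$
N(\mathbf z)\le C_{\mathcal F}N_{\tau_h}(\mathbf z)+Ke_h\|\mathbf x\|_1 .
$$

*Proof.* Let $\tilde{\mathbf z}=(\mathbf x,G_h\mathbf x)$. By (5), $N(\tilde{\mathbf z})\le C_{\mathcal H}e_h\|\mathbf x\|_1$. The difference $\mathbf z-\tilde{\mathbf z}$ has the form $(0,\mathbf r)$. By (1) and Assumption 3 for $M'$,
$$
N(0,\mathbf r)\le\|\mathbf r\|_1\le C_{\mathcal F}N_{\tau_h}(0,\mathbf r)\le C_{\mathcal F}\big(N_{\tau_h}(\mathbf z)+N(\tilde{\mathbf z})\big).
$$
Now use $N(\mathbf z)\le N(\tilde{\mathbf z})+N(0,\mathbf r)$. ∎

**The recursion.** Fix an integer $k\ge1$ and put $D=C_{\mathcal A}^k\Delta$. Let $j<h\le H+1$ with $h-j\le k$, and let $\pi$ attain $e_j$. Since $\pi$ agrees with $\pi_b$ before step $j$, Assumption 1 gives $\pi(\tau_h)\le C_{\mathcal A}^k\pi_b(\tau_h)$.

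If $h=H+1$, this immediately yields $e_j\le D$. If $h\le H$, Lemma 8 gives
$$
e_j\le\sum_{\tau_h}\pi(\tau_h)N(\mathbf z(\tau_h))
\le C_{\mathcal F}\sum_{\tau_h}\pi(\tau_h)N_{\tau_h}(\mathbf z(\tau_h))+Ke_h\sum_{\tau_h}\pi(\tau_h)\|\boldsymbol\alpha(\tau_h)\|_1 .
$$
The first sum is at most $D$ by (4), and the second equals $1$ by (1). Hence $e_j\le C_{\mathcal F}D+Ke_h$. Because $C_{\mathcal F}+1\le K$, it follows that $e_j+D\le K(e_h+D)$.

Split the horizon into $\lceil H/k\rceil$ blocks of length at most $k$ and iterate:
$$
e_1\le2K^{\lceil H/k\rceil-1}D\le2K^{H/k}C_{\mathcal A}^k\Delta .
$$
Choosing $k=\lceil\sqrt{H\log K/\log C_{\mathcal A}}\rceil$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Write $P_M=P_M^{\pi_b}$ and $\eta=\sqrt{8\iota/n}$, so that $\eta\le1/(8C_{\mathcal H})$.

**Likelihood.** The logger's action probabilities cancel in likelihood ratios. Apply Markov's inequality to the square root of the ratio. A fixed $M$ has likelihood at least that of $M^\star$ with probability at most
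$$
\Big(\sum_\tau\sqrt{P_M(\tau)P_{M^\star}(\tau)}\Big)^n\le\exp\big(-n\|P_M-P_{M^\star}\|_1^2/8\big).
$$
So with probability at least $1-\delta/2$, every such $M$ has $\|P_M-P_{M^\star}\|_1\le\eta$.

**Belief matrices.** Fix $M$ and $h$. The matrix $\mathbf b_M\mathbf b_M^\top$ has Frobenius norm at most $1$. The Frobenius distance between its empirical mean and its mean under $P_{M^\star}$ therefore has expectation at most $n^{-1/2}$. Replacing one trajectory changes this distance by at most $2/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$ all these distances are at most $(1+\sqrt{2\iota})/\sqrt n\le\eta$.

**Combining the two.** On both events $M^\star$ passes the filter, so $\|P_{\widehat M}-P_{M^\star}\|_1\le\eta$. Move from the empirical law to $P_{M^\star}$, and then to $P_{\widehat M}$. Each move changes the belief matrix of $\widehat M$ by at most $\eta$ in operator norm. Under its own law, that matrix has smallest eigenvalue at least $1/(2C_{\mathcal H})-2\eta\ge1/(4C_{\mathcal H})$.

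Apply Theorem 1 with $M=\widehat M$, $M'=M^\star$ and $K=4C_{\mathcal H}(1+C_{\mathcal F})\le8C_{\mathcal H}C_{\mathcal F}$. Returns lie in $[0,H]$, so values differ by at most $H/2$ times the $L_1$ distance. ∎

## B Proofs for Section 4

### B.1 Common Tools

All constructions use actions $\{-1,+1\}$ and $p=1/C_{\mathcal A}\le1/16$.

**One-bit models.** The state of a *one-bit model* consists of a label $\ell_h$ and, for some labels, a hidden sign $\xi_h\in\{-1,+1\}$.

- The initial label is fixed and has no sign. The next label is a function of $(h,\ell_h,a_h)$. Only reachable labels are included.
- Once created, the sign remains until step $H$. It evolves by a Markov kernel that depends on $(h,\ell_h,a_h)$.
- From any state with a sign, and under any action sequence, $\Pr(\xi_H=\xi_h)\ge3/4$.
- The observation is the label. At step $H$ it also includes the sign, if there is one.
- The only reward is $(1+\xi_H)/2$ at step $H$, or zero if there is no sign.

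Let $x_h=\mathbb E[\xi_h\mid\tau_h]$, which is a function of the past actions.

**Lemma 9.** *Every one-bit model is universally revealing. Its matrix $\Sigma_{\mathcal H,h}$ has one diagonal block per label and is zero elsewhere. For a label $\ell$ without a sign, the block is $\Pr(\ell_h=\ell)$. For a label with a sign, the smallest eigenvalue of the block is:*

*(a) at least $\Pr(\ell_h=\ell)\,\mathrm{Var}(x_h\mid\ell_h=\ell)/4$;*

*(b) at least $\rho\beta^2$, if both events $\{\ell_h=\ell,\ x_h=\pm\beta\}$ have probability at least $\rho$ and $\beta>0$.*

*Proof.* Fix a continuation. Columns of its outcome matrix with different labels have disjoint supports, so $\Sigma_{\mathcal F}$ is block diagonal. A label without a sign contributes the block $1$.

For a label with a sign, the actions before step $H$ are independent of the sign. The two columns $U_+,U_-$ give the event $\{\xi_H=1\}$ probability at least $3/4$ and at most $1/4$, respectively. Thus $\|U_+-U_-\|_1\ge1$. The corresponding block is symmetric and doubly stochastic. Its eigenvalues are $1$ and
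$$
\lambda=\frac12\sum_f\frac{(U_+(f)-U_-(f))^2}{U_+(f)+U_-(f)}\ge\frac14\|U_+-U_-\|_1^2\ge\frac14,
$$
by Cauchy–Schwarz. Its inverse has entries $(1\pm\lambda^{-1})/2$, so the induced $1$-norm is $1/\lambda\le4$. (This two-column calculation is also used by Jajoo [2026] and Luo et al. [2026].)

The history determines the label, so $\Sigma_{\mathcal H,h}$ is block diagonal. In the orthonormal basis $(1,1)/\sqrt2,\ (1,-1)/\sqrt2$, the belief is $(1,x_h)/\sqrt2$. Given the label, its second-moment matrix has trace at most $1$ and determinant $\mathrm{Var}(x_h\mid\ell)/4$. This proves (a). In (b), the block dominates $\rho\,\mathrm{diag}(1,\beta^2)$. ∎

**Majorities.** If $a_1,\dots,a_v$ are independent and each equals $m\in\{-1,+1\}$ with probability $1-p$, then
$$
\Pr\Big(m\sum_ia_i\le0\Big)\le2^vp^{v/2}\le p^{v/4}. \tag{6}
$$

**Testing.** Suppose the target's values in two models differ by more than $2\epsilon$. An estimator that is $\epsilon$-accurate with probability $1-\delta$ gives a test with both errors at most $\delta$. The Le Cam and Bretagnolle–Huber inequalities then imply
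$$
n\cdot\mathrm{TV}\ge1-2\delta,\qquad n\cdot\mathrm{KL}\ge\log\frac1{4\delta}, \tag{7}
$$
where the divergences are between the laws of one logged trajectory. Our pairs of models share their label dynamics. Therefore $a_{1:H-1}$ has the same law in both, and the divergences come only from the conditional law of $\xi_H$.

### B.2 Proof of Theorem 3

Let
$$
\Lambda_0=\sqrt{H\log C_{\mathcal A}},\qquad r=\Big\lfloor\frac{\Lambda_0}{2\log C_{\mathcal A}}\Big\rfloor,\qquad L=\Big\lfloor\frac{\Lambda_0}2\Big\rfloor,\qquad\gamma=12\epsilon\le\frac12 .
$$
Both floors are at least $1$, so $r\ge\Lambda_0/(4\log C_{\mathcal A})$ and $L\ge\Lambda_0/4$. Also $3rL\le3H/4\le H-2$.

Divide steps $2,\dots,3rL+1$ into $L$ blocks of length $3r$. For $h$ in block $j$, set
$$
\omega_h=\frac{2^{-j}}{12r(1-2^{-L})}.
$$
Set $\omega_h=0$ at all other steps. Then $\sum_h\omega_h=1/4$.

**The models.** There is one label per step. The first action creates the sign $\xi_2=a_1$. At step $2\le h<H$, model $M_\pm$ overwrites the sign with probability $\omega_h/(3/4+\sum_{t\le h}\omega_t)$. The replacement is a fresh sign with mean $\pm\gamma a_h$.

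The products telescope: the last overwrite occurs at step $h$ with probability $\omega_h$, and none occurs with probability $3/4$. So these are one-bit models, and
$$
x_H=\tfrac34a_1\pm\gamma X,\qquad X=\sum_h\omega_ha_h .
$$
The target always plays $+1$. Its values are $7/8\pm\gamma/8$, which differ by $3\epsilon$.

**The logger.** Outside the blocks, actions are uniform. Inside them, the logger keeps an integer $y$, initially $0$. It prefers $-1$ if $y\ge1$ and $+1$ otherwise, and it plays the preferred action with probability $1-p$. It adds each action to $y$, and doubles $y$ between consecutive blocks. Assumption 1 holds. At the end of the last block, $X=\omega_{3rL+1}\,y$.

**Belief coverage.** For $h\ge2$, $x_h$ is a function of $a_{2:h-1}$ plus $a_1$ times a constant that is at least $3/4$. The uniform action $a_1$ is independent of the later actions. Hence $\mathrm{Var}(x_h)\ge9/16$, and Lemma 9(a) gives $C_{\mathcal H}\le8$.

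**The logger keeps $X$ small.** Call a non-preferred action a *deviation*. Deviations occur independently with probability $p$. A block contains at least $r$ of them with probability at most $2^{3r}p^r\le p^{r/4}$.

Suppose that a block starts with $|y|\le2r$ and contains at most $r-1$ deviations. Let $d$ be the distance from $y$ to $\{0,1\}$. A preferred action changes $d$ to $\max(d-1,0)$, and a deviation increases $d$ by at most $1$. If $d$ is ever zero during the block, it ends at most at $r-1$. Otherwise it ends at most at $2r-3r+2(r-1)<r-1$. In both cases the block ends with $|y|\le r$, so the next starts with $|y|\le2r$.

By induction, $|X|\le r\omega_{3rL+1}\le2^{-L}/6$ except with probability at most $Lp^{r/4}$. Since $|X|\le1/4$ always,
$$
\mathbb E[X^2]\le\frac{4^{-L}}{36}+\frac{\Lambda_0}{32}e^{-\Lambda_0/16}\le\Big(\frac1{36}+\frac1e\Big)e^{-\Lambda_0/32}\le\frac12e^{-\Lambda_0/32}.
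$$

**Information.** Signs with means $x$ and $x'$ have KL divergence at most $(x-x')^2/(1-x'^2)$. Here $|x_H|\le7/8$ in both models, so
$$
\mathrm{KL}\le\frac{64}{15}\cdot4\gamma^2\,\mathbb E[X^2]\le1300\,\epsilon^2e^{-\Lambda_0/32}.
$$
The bound for evaluation follows from (7).

For optimization, each model has optimal value $7/8+\gamma/8$, while the two values of any one policy sum to at most $7/4$. Its two suboptimalities therefore sum to at least $3\epsilon$. An $\epsilon$-optimal policy identifies the model, and the same testing bound applies. ∎

### B.3 Proof of Theorem 4

**Parameters.** Let $\Lambda=\sqrt{H\log C_{\mathcal A}\log C}$. The numbers $\Lambda/\log C_{\mathcal A}$ and $\Lambda/\log C$ lie in $[1,H]$ and have product $H$. Set
$$
k=\max\Big\{1,\Big\lfloor\frac{\Lambda}{4\log C_{\mathcal A}}\Big\rfloor\Big\},\qquad L=\max\Big\{1,\Big\lfloor\frac{\Lambda}{4\log C}\Big\rfloor\Big\},\qquad\beta=C^{-3/8}.
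$$
Using $\max\{1,\lfloor t\rfloor\}\ge t/2$ and $64L\le H^2\le C^{1/4}$, we get
$$
kL\le H/4,\qquad p^{k/4}\le e^{-\Lambda/32},\qquad C^{-L/8}\le e^{-\Lambda/64},\qquad64L\beta\le C^{-1/8}. \tag{8}
$$
Identify $\mathbb Z_{2k+1}$ with $\{-k,\dots,k\}$, and let $m_j=(-1)^{j-1}$. The models $M_0,M_1$ have the same label dynamics, which run in three stages.

**Stage 1: choosing a code.** The *codes* are $\star$, $\bot$, and the triples
$$
(\mu,j,c)\in\{-1,+1\}\times[L+1]\times\mathbb Z_{2k+1}.
$$
We call $\mu$ the *guess*, and give $\star$ the guess $+1$. There are at most $14kL$ codes. Let $u$ be the least integer for which $2^u$ is at least the number of codes, so $2^u\le7H$.

The label records the first $u$ actions, and then becomes a code through a fixed surjection from $\{-1,+1\}^u$. The label $\bot$ is absorbing and never has a sign.

The logger $\pi_m$ plays uniformly during these $u$ steps. Afterwards it plays $m$ with probability $1-p$, independently at each step. Each conditional action probability of the mixture is a convex combination of those of $\pi_+$ and $\pi_-$, so Assumption 1 holds.

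**Stage 2: testing the guess.** Let $v=\lceil4\log(2k)/\log C_{\mathcal A}\rceil$. Then
$$
v\le k,\qquad p^{v/4}\le\frac1{2k},\qquad p^{v-1}\ge(2k)^{-4}.
$$
This stage has $\lceil k/v\rceil$ rounds of $v$ steps each. The label stores the code and the actions of the current round. If a round ends with $\mu\sum a\le0$, the label becomes $\bot$.

By (6), a correct guess ($\mu=m$) survives all rounds with probability at least $1/2$. An incorrect guess survives with probability at most $p^{k/4}$.

On the last transition of this stage, each survivor receives a sign:

- For code $(\mu,j,c)$, the sign has mean $\beta\mu$ in both models, and $\mu$ is deleted from the label. The label is $\mathrm{wait}(j,c)$ until the start of block $j$, when it becomes the *counter* value $c$.
- For code $\star$, the sign has mean $31/32$ in $M_0$ and mean $1$ in $M_1$. The label becomes the counter value $0$.

**Stage 3: the gates.** This stage has $L$ blocks of $k$ steps each. A counter adds each action modulo $2k+1$. On the last transition of block $j$, let $c$ be its updated value.

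- If $m_jc>0$, the sign passes through *gate* $j$ and the counter is reset to $0$.
- Otherwise the label becomes $\mathrm{done}$, which is absorbing.

The sign changes only at gates. From the start of "block $L+1$" the state is frozen until step $H$. The three stages use at most $\log_2(7H)+2k+kL\le H-1$ transitions.

Let $\theta_1=1/16$, and let $\theta_j=1/(16L)$ for $j\ge2$. In model $M_i$, gate $j$ replaces $\xi$ by a sign with mean $\Phi^i_j(\xi)$, where
$$
\Phi^i_j(x)=(1-2\theta_j)x-\theta_jm_j+i\,g_j\,(x-\beta m_j).
$$
This map is affine, so it also describes how the mean $x_h$ changes. The coefficients are
$$
g_1=-\frac7{256(1-\beta)},\qquad g_{j+1}=-\frac{2\beta(1-2\theta_{j+1})\,g_j}{(1-2\beta)\theta_j+2\beta g_j}.
$$

**The gates are valid.** We claim that $|g_j|\le\theta_j/2$. This holds for $j=1$ because $\beta\le1/8$. If it holds for $j$, the denominator above is at least $(1-3\beta)\theta_j\ge\theta_j/2$. Hence
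$$
|g_{j+1}|\le\frac{4\beta|g_j|}{\theta_j}\le\min\{2\beta,\ 64L\beta|g_j|\}.
$$
By (8), $2\beta\le1/(32L)\le\theta_{j+1}/2$, which completes the induction. The same inequality gives
$$
\beta|g_L|\le(64L\beta)^L\le e^{-\Lambda/64}. \tag{9}
$$
For $\xi=\pm1$ we now have $|\Phi^i_j(\xi)|\le1-\theta_j+2|g_j|\le1$, so the kernel is well defined. It flips the sign with probability $|\Phi^i_j(\xi)-\xi|/2\le2\theta_j$. Since $\sum_j2\theta_j\le1/4$, both models are one-bit models.

**Cancellation.** The gates satisfy
$$
\Phi^1_1(1)=\Phi^0_1(31/32),\qquad\Phi^1_j(\beta m_j)=\Phi^0_j(\beta m_j), \tag{10}
$$
and, for $j<L$,
$$
\Phi^1_{j+1}\big(\Phi^1_j(\beta m_{j+1})\big)=\Phi^0_{j+1}\big(\Phi^0_j(\beta m_{j+1})\big). \tag{11}
$$
Equation (10) follows by substitution. For (11), put $m=m_{j+1}=-m_j$ and $x^i=\Phi^i_j(\beta m)$. Then
$$
x^1-x^0=2\beta g_jm,\qquad x^1-\beta m=m\big((1-2\beta)\theta_j+2\beta g_j\big).
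$$
The two sides of (11) differ by $(1-2\theta_{j+1})(x^1-x^0)+g_{j+1}(x^1-\beta m)$, which is zero by the definition of $g_{j+1}$.

**Belief coverage.** Each Stage 1 label, and the label $\bot$, has probability at least $2^{-u}$. Let $\rho=2^{-u}/4\ge1/(28H)$.

A Stage 2 label is reached by drawing the logger that matches its guess, drawing its code, surviving the earlier rounds, and playing at most $v-1$ prescribed actions. Its probability is at least $\rho\,p^{v-1}\ge1/(28H^5)\ge1/C$.

Now fix a step, a label with a sign, and $m\in\{-1,+1\}$. For any given $(j,c)$, with probability at least $\rho$ the logger is $\pi_m$ and the code $(m,j,c)$ is drawn and survives. Given the logger, the Stage 3 actions are independent of this event. For every realization of those actions, some such code reaches the label without passing a gate:

- For $\mathrm{wait}(j,c)$, use $(m,j,c)$.
- For a counter value in block $j\le L+1$, use $(m,j,c)$ with the unique $c$ that these actions shift to that value.
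- For $\mathrm{done}$, use $(m,1,c)$ with the unique $c$ for which block $1$ ends at $0$.

So the label occurs together with $x_h=\beta m$ with probability at least $\rho$, for each $m$ and in both models. By Lemma 9(b), its block has smallest eigenvalue at least $\rho\beta^2\ge C^{-3/4}/(28H)\ge1/C$. Assumption 2 follows.

**The logged laws are close.** Fix the logger $\pi_m$. Call an action sequence *typical* if no incorrect guess survives Stage 2 and every Stage 3 block has $m\sum a>0$. By (6), a sequence is atypical with probability at most $(L+1)p^{k/4}$.

On a typical sequence, a counter that starts block $j$ at $0$ passes gate $j$ exactly when $m=m_j$. Since the $m_j$ alternate, the following cases are exhaustive.

1. The episode ends at $\bot$. There is no sign.
2. The code $\star$ survives. Then $m=+1$, and the sign passes gate $1$ only. The final means agree by (10).
3. A code $(m,j,c)$ survives and passes no gate. The final mean is $\beta m$ in both models.
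4. It passes gate $j$, and $m=m_j$. It passes no later gate, and the means agree by (10).
5. It passes gate $j<L$, and $m=-m_j$. It then passes gate $j+1$ and no later gate. The means agree by (11).
6. It passes gate $j=L$, and $m=-m_L$. The means differ by $2\beta|g_L|$.

Since $\log C\ge32$, we have $L+1\le2\Lambda/\log C\le\Lambda/16$. By (8) and (9), under either logger,
$$
\mathrm{TV}\le\frac\Lambda{16}e^{-\Lambda/32}+e^{-\Lambda/64}\le3e^{-\Lambda/64}.
$$
The same bound holds for the joint law of $m$ and the trajectory.

**The target.** It plays a string that encodes $\star$, plays $+1$ throughout Stage 2, and plays $-1$ afterwards. It reaches $\mathrm{done}$ without passing a gate. Its value is $63/64$ in $M_0$ and $1$ in $M_1$. The gap exceeds $2/200$, so (7) with $\delta=1/10$ gives $n\ge e^{\Lambda/64}/4$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 6

We use the notation of Appendix A.1. Define
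$$
\underline N_h(\mathbf x,\mathbf x')=\sum_g\underline\nu_h(g)\,\big|\langle\mathbf x,\mathbf q(g)\rangle-\langle\mathbf x',\mathbf q'(g)\rangle\big|.
$$
At the terminal step, put $\underline N_{H+1}(x,x')=|x-x'|$ and $G_{H+1}=1$. Equations (3) and (5) then hold there as well, since $C_\cap\ge1$.

Truncating the future and lowering its weights can only decrease the seminorm. So $\underline N_h\le N_{\tau_h}$ for every $\tau_h$, and (4) gives
$$
\sum_{\tau_h}\pi_b(\tau_h)\underline N_h(\mathbf z(\tau_h))\le\Delta. \tag{12}
$$

Let $B=B_h(o,a)$ be the matrix with entries $B_{s's}=\Pr(o\mid s)\Pr(s'\mid s,a)$, so that $\boldsymbol\alpha(\tau_h,o,a)=B\boldsymbol\alpha(\tau_h)$. Define $B'$ in the same way, and let $E=B'G_h-G_{h+1}B$. By (3),
$$
\|E\mathbf x\|_1\le C_\cap\big[\underline N_{h+1}(B\mathbf x,B'G_h\mathbf x)+\underline N_{h+1}(B\mathbf x,G_{h+1}B\mathbf x)\big].
$$
By (5) and (12), the second term in brackets is at most $C_{\mathcal H}\|B\mathbf x\|_1\Delta$. For the first, apply $(B,B')$ to (5) and use Assumption 1. It is at most
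$$
C_{\mathcal H}C_{\mathcal A}\|\mathbf x\|_1\sum_{\tau_h}\pi_b(\tau_h,o,a)\,\underline N_{h+1}(\mathbf z(\tau_h,o,a)).
$$
Every action rule $\pi(a\mid o)$ satisfies $\sum_{o,a}\pi(a\mid o)\|B\mathbf x\|_1\le\|\mathbf x\|_1$, and likewise for $B'$. Summing over $(o,a)$ and using (12) again,
$$
\sum_{o,a}\pi(a\mid o)\|E\mathbf x\|_1\le2C_{\mathcal A}C_{\mathcal H}C_\cap\Delta\|\mathbf x\|_1 .
$$

Now let $\mathbf r(\tau_h)=\boldsymbol\alpha'(\tau_h)-G_h\boldsymbol\alpha(\tau_h)$. There is only one history at $h=1$, and (5) gives $\mathbf r(\tau_1)=0$. Furthermore,
$$
\mathbf r(\tau_h,o,a)=B'\mathbf r(\tau_h)+E\boldsymbol\alpha(\tau_h).
$$
For any policy $\pi$, the sum $\sum_{\tau_h}\pi(\tau_h)\|\mathbf r(\tau_h)\|_1$ therefore grows by at most $2C_{\mathcal A}C_{\mathcal H}C_\cap\Delta$ per step. At $h=H+1$ it equals $\|P^\pi_M-P^\pi_{M'}\|_1$. ∎

### C.2 Proof of Proposition 7

**The models.** The first action is followed by two blocks of $k$ steps. Let $I_j$ indicate that the actions in block $j$ have a positive sum.

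During block $1$, the label stores $a_1$ and the running sum. At the end of that block, model $M_i$, $i\in\{0,1\}$, creates a sign with mean $a_1/2+iI_1/8$. During block $2$, the label stores only the new running sum. At the end of that block, the label is erased and $\xi$ is replaced by a sign with mean $3\xi/4-3iI_2/32$. The state is then frozen.

The sign flips with probability less than $1/4$, so these are one-bit models. Their final mean is
$$
x_H=\tfrac38a_1+\tfrac{3i}{32}(I_1-I_2).
$$

**The policies.** All policies choose $a_1$ uniformly. Afterwards $\pi_m$ plays $m$ with probability $1-p$, independently at each step. The target follows $\pi_+$ in block $1$ and $\pi_-$ from then on.

By (6), $I_1=I_2$ under either logger except with probability at most $2p^{k/4}$. Hence $\mathrm{TV}\le2p^{k/4}$. Since $k\ge2$, the target's values differ by at least $\frac3{64}(1-2p^{k/4})\ge\frac3{128}$. The lower bound follows from (7).

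**Coverage.** At each step, the label has the same law under the target as under one of the two loggers. So $\Pr_{\pi_e}(\ell)\le2\Pr_{\pi_b}(\ell)$, which handles labels without a sign.

For a label with a sign, $a_1$ is independent of the label and of the other actions, so $\mathrm{Var}(x_h\mid\ell)\ge9/64$. By Lemma 9(a), the block of $\Sigma_{\mathcal H,h}$ dominates $\frac9{256}\Pr_{\pi_b}(\ell)\,I$. The target's block is dominated by $\Pr_{\pi_e}(\ell)\,I$. The ratio is at most $512/9<57$. ∎
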